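\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,paralist,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{The Minimum Age of Information in Decentralized Edge Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $J$ clients that pull updates through $K$ access nodes (ANs). An AN refreshes its cache, with its own fixed probability, only in slots in which it is requested, and a client sees only the replies to its own requests. We study the minimum average age of information over all history-dependent decentralized policies. For identical ANs, we determine it exactly and show that a staggered rotation of the clients attains it. For arbitrary ANs, an explicit formula determines it within a factor $3/2$. Our main result removes this factor: for every $\eps>0$, a decentralized policy within $1+\eps$ of the optimum can be computed in time polynomial in the network size, with an exponent independent of $\eps$. The proof shows that one finite library of small policies serves networks of all sizes. It uses compactness and gives no explicit dependence on $\eps$. The guarantee extends to unknown refresh probabilities after a polynomial exploration phase. We also show that the myopic age-reduction oracle, previously used as the benchmark for this model, loses a worst-case factor of exactly $\min\{J,K\}$.
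\end{abstract}

\section{Introduction}\label{sec:Intro}

In an edge network, a request does two things. It reads a cache, and it may cause that cache to be refreshed for everyone else. Clients who care about the age of information (AoI)~\cite{Kaul,Survey} therefore face a trade-off. Spreading over many access nodes (ANs) produces more fresh packets, but each packet then takes longer to find.

Zhuang, Yang, and Chen~\cite{ZYC} formulated this problem for heterogeneous ANs and asked for a decentralized requesting policy of minimum average AoI. They regarded a direct solution as intractable, replaced the objective by the one-slot reduction in age, and designed a non-stationary bandit algorithm for that reward. Their regret analysis is carried out for one client, under assumptions on how the rewards change, and against an oracle that maximizes the current reward. It leaves open how small the AoI can be and which policies achieve it. This paper addresses those questions.

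There are three main obstacles. (i) \textit{Hidden state}: clients observe neither the caches nor each other, so the problem is a decentralized partially observable Markov decision process (Dec-POMDP). General problems of this kind are NEXP-complete with two agents and a finite horizon~\cite{Bernstein}, and undecidable for average cost even with one agent~\cite{Madani}. (ii) \textit{Signaling}: a client can convey information by causing or withholding a refresh, and a converse must allow for this. (iii) \textit{Scale}: the number of clients, the number of ANs, and the relevant time horizon are all unbounded.

The closest other work is that of Chen, Li, and Yang~\cite{CLY}, who optimize request and refresh rates for statistically identical nodes within classes of stationary randomized policies. A single monitor that polls sensors with hidden ages is studied by Kal{\o}r and Popovski~\cite{KP} and by Shao \textit{et al.}~\cite{Shao}, in both cases through one-step rules. There, sensors are updated whether or not they are polled. Round-robin schedules are known to perform well on shared channels~\cite{Jiang,Prasad}, where they divide a resource among users. Here they serve a different purpose, which is to let each client collect the packets fetched by the others. For approximation schemes in scheduling, a classical precedent is the data broadcast scheme of Kenyon, Schabanel, and Young~\cite{KSY}, which concerns one open-loop schedule. We know of no earlier approximation guarantee against all adaptive decentralized policies for the model of~\cite{ZYC}.

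\subsection{Contributions}

\begin{compactenum}[(i)]
\item \textbf{The Minimum Age.} Let $r_1\ge r_2\ge\cdots$ be the refresh probabilities. We show that the optimal decentralized AoI $A^*$ satisfies
\[
\frac{2H+1}{3}\le A^*\le H,\qquad
H=\min_{1\le m\le J}\Big\{\frac{1}{1-\prod_{k\le m}(1-r_k)}+\frac{m-1}{2}\Big\}.
\]
For identical ANs we find $A^*$ exactly, together with a policy that is optimal for every client at every time (Theorem~\ref{th:rot}).

\item \textbf{The Cost of Myopia.} The oracle of~\cite{ZYC} has AoI $1/r_1$ however large the network is. Its worst-case ratio to $A^*$ is $\min\{J,K\}$ (Corollary~\ref{cor:myopic}).

\item \textbf{An Approximation Scheme.} Our main result is an algorithm that comes within $1+\eps$ of $A^*$ on every network, in time $c(\eps)$ times a fixed polynomial in the network size (Theorem~\ref{th:main}). The probabilities need not be known in advance (Corollary~\ref{cor:learn}).
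\end{compactenum}

\subsection{Notation}
We write $[J]=\{1,\dots,J\}$, $x^+=\max\{x,0\}$, and $N=\min\{J,K\}$. Empty products equal one.

Section~\ref{sec:Model} gives the model, and Section~\ref{sec:Rot} gives the explicit bounds. Section~\ref{sec:Alg} describes the algorithm, which is analyzed in Sections~\ref{sec:Pre} and~\ref{sec:Main}. Section~\ref{sec:Num} contains examples, and Section~\ref{sec:Con} concludes. Longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:Model}

\subsection{Network Model}
We use the model of~\cite{ZYC}. In each slot $t=0,1,\dots$, each of $J$ clients requests at most one of $K$ ANs. Each \textit{cell} $(k,t)$ carries an independent \textit{coin} $\gamma_k(t)\sim\mathrm{Bernoulli}(r_k)$. If AN $k$ is requested by at least one client in slot $t$ and $\gamma_k(t)=1$, it is \textit{refreshed}: its cached packet is replaced by one with timestamp $t$. Every client that requested AN $k$ then receives the cached packet. All initial packets have timestamp $-1$.

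We order the ANs so that $1>r_1\ge\dots\ge r_K\ge0$, and assume $r_1>0$ in the input. (If $r_1=1$, always requesting AN~$1$ is optimal.) We set $r_k=0$ for $k>K$; requesting such an AN is the same as idling. Let
\[
\lambda_k=-\ln(1-r_k),\qquad \Lambda(m)=\sum_{k\le m}\lambda_k,\qquad q_m=e^{-\Lambda(m)}.
\]

\subsection{Age of Information}
The age $h_j(t)$ of client $j$ is $t$ minus the largest timestamp it holds at the start of slot $t$. The age $g_k(t)$ of AN $k$ is defined in the same way. If client $j$ requests AN $k$, then $h_j(t+1)=1$ after a refresh and $h_j(t+1)=\min\{h_j(t),g_k(t)\}+1$ otherwise. We will often use $1\le h_j(t)\le t+1$ and $h_j(t+1)\le h_j(t)+1$.

\subsection{Objectives and Policies}
A \textit{policy} $\pi$ specifies each client's request as an arbitrary function of its index, the slot, the timestamps it has received, and a random \textit{seed}. The seed is independent of the coins and known to all clients, so it covers both shared and private randomization. Define
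\[
\bar h^\pi(t)=\frac1J\sum_{j\in[J]}\E[h_j(t)],\qquad
V_T(\pi)=\frac1T\sum_{t=0}^{T-1}\bar h^\pi(t),\qquad
A(\pi)=\limsup_{T\to\infty}V_T(\pi),
\]
and let $V_T^*=\min_\pi V_T(\pi)$ and $A^*=\inf_\pi A(\pi)$. By fixing the seed, any finite weighted sum of the $\bar h^\pi(t)$ is minimized by a deterministic policy. We regard such a policy as one decision tree per client, defined on all sequences of timestamps.

\begin{remark}
The model of~\cite{ZYC} has several servers, with separate caches and separate requests for each. Our results apply server by server whenever the requests for a server depend only on the replies for that server. This includes the policy class of problem (P1) in~\cite{ZYC} and the algorithm proposed there.
\end{remark}

\section{From Myopic Rewards to Rotation}\label{sec:Rot}

\subsection{Rotation and a Converse}

\begin{definition}[Rotation]
For $m\le J$, the policy $\mathrm{Rot}_m$ sends client $j$ to AN $1+((j+t)\bmod m)$ in slot $t$. Let
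\begin{equation}\label{eq:H}
H_m=\frac1{1-q_m}+\frac{m-1}2,\qquad H=\min_{m\in[J]}H_m,\qquad
\underline A=\sum_{a\ge0}\prod_{i=1}^a q_{\min\{i,J\}}.
\end{equation}
\end{definition}
The first term of $H_m$ is the time needed to produce a fresh packet, and the second is the time needed to find it. A minimizing $m$ satisfies $m\le2H-1$.

\begin{theorem}[Minimum age]\label{th:rot}
Under every policy, for every client $j$ and all integers $0\le a\le t$,
\begin{equation}\label{eq:conv}
\Pr(h_j(t)>a)\ge\prod_{i=1}^a q_{\min\{i,J\}}.
\end{equation}
Moreover, $A(\mathrm{Rot}_m)\le H_m$, and
\begin{equation}\label{eq:sandwich}
(2H+1)/3\le\underline A\le A^*\le H.
\end{equation}
If $r_1=\dots=r_N=r$, then $\mathrm{Rot}_N$ attains equality in~\eqref{eq:conv} for all $j$, $a$, and $t$. It is therefore optimal for every horizon, and
\begin{equation}\label{eq:exact}
A^*=\sum_{a=0}^{N-1}(1-r)^{a(a+1)/2}+\frac{(1-r)^{N(N+1)/2}}{1-(1-r)^N}.
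\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rot}.
\end{proof}

\begin{remark}
As $r\to0$, formula~\eqref{eq:exact} gives $A^*\sim1/(Nr)$ if $N^2r\to0$, and $A^*\sim\sqrt{\pi/(2r)}$ if $N^2r\to\infty$. The square-root floor is caused by decentralization. For $r=1/N$ we have $A^*=\Theta(\sqrt N)$. A controller that sees all caches achieves $O(1)$ by spreading the clients in even slots and sending them all to the freshest cache in odd slots.
\end{remark}

\subsection{The Myopic Oracle}
Given all current ages, the expected age-reduction reward of~\cite{ZYC} for sending client $j$ to AN $k$ is
\begin{equation}\label{eq:reward}
r_kh_j(t)+(1-r_k)\big(h_j(t)-g_k(t)\big)^+ .
\end{equation}
The oracle sends each client to a maximizer of~\eqref{eq:reward}. In~\cite{ZYC} it is treated as a lower bound on the achievable AoI. The next result shows that it is not one.

\begin{corollary}\label{cor:myopic}
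If $r_1>r_2$, the oracle has average AoI $1/r_1$. For given $J$ and $K$, the supremum of its ratio to $A^*$ over such networks is $N$.
\end{corollary}
\begin{proof}
If all clients have so far requested only AN~$1$, then $h_j(t)=g_1(t)\le g_k(t)$ for all $j,k$. So~\eqref{eq:reward} equals $r_kh_j(t)$, and all clients request AN~$1$ again. This gives AoI $1/r_1$. By Theorem~\ref{th:rot}, $A^*\ge1/(1-q_N)\ge1/(Nr_1)$. If $r_k=r_1-r_1^2$ for $2\le k\le K$ and $r_1\to0$, then $A^*\le H_N\sim1/(Nr_1)$.
\end{proof}

\section{The Template Lifting with Adaptive Reset Algorithm}\label{sec:Alg}

\subsection{Design Principles}
The \textsc{Template Lifting with Adaptive Reset} (TLAR) algorithm closes the gap in~\eqref{eq:sandwich}. It has three components.
\begin{compactenum}[(i)]
\item \textbf{Lifting.} A team of $M$ clients that rotates over $M$ ANs for $M$ slots behaves like one client making one request. A large network can thus imitate a small one.
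\item \textbf{Periodic monitoring with reset.} Lifting is accurate only if no single AN is refreshed often. The best few ANs are therefore set aside as \textit{beacons}, which all clients read together. A refresh at a beacon is a common signal to restart.
\item \textbf{Block repetition.} If beacons are refreshed too rarely to matter, the clients restart at fixed times.
\end{compactenum}

\subsection{Implementation of the Design Principles}
To \textit{restart} a policy means to reset its clock and to treat every older timestamp as $-1$. Each candidate policy will have a computable \textit{score}, which Section~\ref{sec:Pre} shows to be an upper bound on its AoI.

\paragraph{Lifting}
A \textit{template} consists of positive integers $J_0,K_0,\theta$, rationals $z_1,\dots,z_{K_0}\in[0,1)$, and a deterministic policy $\pi_0$ for $J_0$ clients and $K_0$ ANs over $T_0=\theta J_0$ slots. Its \textit{size} is the largest of $J_0$, $K_0$, $\theta$, and the denominators of the $z_k$.

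To lift it to a network with $J\ge J_0$ clients, put $M=\lfloor J/J_0\rfloor$. Form $J_0$ \textit{teams} of $M$ clients, and let the remaining clients idle. For $k\in[K_0]$, let $G_k$ be the longest initial segment of $\{(k-1)M+1,\dots,kM\}$ for which
\[
\tilde r_k:=1-\prod_{l\in G_k}(1-r_l)^M\le z_k .
\]
Divide time into \textit{frames} of $M$ slots. Each member of team $j$ runs its own copy of the $j$th tree of $\pi_0$, one step per frame. When its tree requests $k$, the $i$th member requests the element of $G_k$ of rank $1+((i+t)\bmod|G_k|)$ in each slot $t$ of the frame. It then reports $\lfloor x/M\rfloor$ to its tree, where $x$ is the largest timestamp returned in that frame. If $G_k$ is empty, it idles and reports $-1$. After $T_0$ frames, all clients idle.

Let $\tilde h(\tau)$ be the mean age at time $\tau$ under $\pi_0$ in the \textit{coarse network}, which has $J_0$ clients and probabilities $\tilde r_k$. With $\xi=T_0M^2r_1$, define
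\begin{equation}\label{eq:U}
U(t)=\begin{cases}
M\big(\tilde h(\lfloor t/M\rfloor)+1\big)+MT_0\big(\xi+2J_0\xi^2+J_0/J\big),&t<MT_0,\\
t+1,&t\ge MT_0.
\end{cases}
\end{equation}

\paragraph{Periodic monitoring with reset}
Fix $1\le b\le J$ and $\ell\ge1$. ANs $1,\dots,b$ are the beacons, and $\rho=1-q_b$. Deleting them and renumbering the other ANs gives the \textit{residual network}. Let $\pi$ be a deterministic policy for the residual network in which $b$ clients always idle.

Time is divided into \textit{rounds} of $\ell+b$ slots. In the first $\ell$ slots, the $b$ idle clients request one beacon each, and the others perform $\ell$ steps of $\pi$. In the last $b$ slots, the clock of $\pi$ is paused and all clients request beacons $1,\dots,b$ in this order. If one of these $b$ replies has a timestamp from the current round, all clients restart $\pi$ in the next round. They see the same $b$ replies, so they agree on this decision. Given a function $\bar U\ge\bar h^\pi$, the score is
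\begin{equation}\label{eq:mon}
(1+b/\ell)^2\sum_{t\ge0}\rho(1-\rho)^t\,\bar U(t)+3(\ell+b).
\end{equation}

\paragraph{Block repetition}
Let $\pi$ be a deterministic $T$-slot policy. Take a rotation over any $m\le J$ ANs, and let $n$ be at least the quantity $H_m$ computed for those ANs. Unless stated otherwise, we use the best rotation and $n=H$. Require $Q:=\lfloor\sqrt{T/n}\rfloor\ge10$. The clients alternate between $T$ slots of $\pi$, restarted each time, and $B=\lceil Qn\rceil$ slots of rotation. Given $V\ge V_T(\pi)$, the score is
\begin{equation}\label{eq:block}
V+7(V+n)/Q.
\end{equation}

\subsection{Complete Algorithm Description}
Algorithm~\ref{alg} has one parameter $L$. It runs offline, and its output is a decentralized policy. Combinations that violate a requirement above are skipped.

\begin{algorithm}[htbp]
\caption{TLAR}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $J$, rational $r_1,\dots,r_K$, and an integer $L\ge1$
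\STATE For each value of $\lfloor Lr_k\rfloor$, shortlist $L$ ANs with that value, or all of them if there are fewer.
\FOR{$J'=1$ to $J$, working in the network with $J'$ clients}
\STATE List the best rotation, with score $\min_{m\in[J']}H_m$.
\STATE If $J'\le L$, list the block repetition of each deterministic policy $\pi$ with horizon $T\le L$ that uses only shortlisted ANs. Score it by~\eqref{eq:block} with $V=V_T(\pi)$.
\FOR{each $1\le b<J'$ and each template of size at most $L$}
\STATE Lift the template to the residual network with $J'-b$ clients, obtaining $U$ from~\eqref{eq:U} for that network. Let the other $b$ clients idle, and put $\bar U(t)=U(t)+(b/J')(t+1)$.
\STATE List its block repetition with $T=\theta(J'-b)$. Score it by~\eqref{eq:block} with $V=\frac1T\sum_{t<T}\bar U(t)$.
\STATE For each $\ell\in[J']$, list its monitored version. Score it by~\eqref{eq:mon}.
\ENDFOR
\STATE Extend these policies to $J$ clients by assigning the $J'$ roles as evenly as possible. Multiply their scores by $\lceil J/J'\rceil J'/J$.
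\ENDFOR
\RETURN a listed policy of least score
\end{algorithmic}
\end{algorithm}

Clients with the same role make the same requests and receive the same replies. Copying a role therefore changes neither the caches nor the age of that role, which justifies the final multiplication.

\section{Preliminaries}\label{sec:Pre}

\begin{observation}\label{obs}
Suppose that a set of cells of slot $t$ is determined by the seed and the earlier coins. Then the probability that one of its coins equals $1$ is at most the expected sum of the corresponding $r_k$. Similarly, generate coins for two vectors $r,r'$ from common uniform variables. The two runs of a policy then coincide for $T$ slots, except with probability at most
\[
T\max_{|S|\le J}\sum_{k\in S}|r_k-r'_k| .
\]
Their mean ages at any $t<T$ differ by at most $T$ times this bound.
\end{observation}
Both claims are union bounds. The next three lemmas justify the scores and give matching lower bounds. They are proved in Appendices~\ref{app:restart} and~\ref{app:lift}.

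\begin{lemma}[Block repetition]\label{lem:block}
(i) $V_T^*\le A^*$ for every $T$. (ii) Under block repetition, the mean age averaged over any one period of $T+B$ slots, from one restart to the next, is at most~\eqref{eq:block}.
\end{lemma}

\begin{lemma}[Monitoring]\label{lem:mon}
(i) For every $T$, some policy $\pi$ for the residual network with $J$ clients satisfies $\sum_{t<T}\rho(1-\rho)^t\bar h^\pi(t)\le A^*$, where $A^*$ is the optimum of the full network. (ii) For every $T$, the value $V_T$ of the monitored policy is at most $1+2(\ell+b)/(r_1T)$ times~\eqref{eq:mon}.
\end{lemma}

\begin{lemma}[Lifting]\label{lem:lift}
The lifted policy $\pi$ satisfies $\bar h^\pi(t)\le U(t)$ for all $t$.
\end{lemma}

The remaining two lemmas show that the search in Algorithm~\ref{alg} is wide enough. They are proved in Appendices~\ref{app:roles} and~\ref{app:temp}.

\begin{lemma}[Few roles suffice]\label{lem:roles}
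For every $\eps\in(0,1)$ there is $C\ge1$ with the following property. If $J>CH$, then for some $J'\le\min\{\eps J,CH\}$, the network with $J'$ clients and the same ANs has the same $H$ and has optimal AoI at most $(1+\eps)A^*$.
\end{lemma}

\begin{lemma}[One template serves infinitely many networks]\label{lem:temp}
Let $\cN_1,\cN_2,\dots$ be networks with $J_i\to\infty$ clients and $J_i^2\lambda^{(i)}_1\le\mu<\infty$. Fix an integer $\theta\ge1$ and reals $\alpha\ge0$, $\delta>0$. For a function $y$, let
\[
W_i(y)=J_i^{-2}\sum_{t<\theta J_i}e^{-\alpha t/J_i}y(t).
\]
There is one template, with this $\theta$, whose bounds $U_i$ in the networks $\cN_i$ satisfy $W_i(U_i)\le\min_\pi W_i(\bar h^\pi)+\delta$ for infinitely many $i$.
\end{lemma}

\section{Near-Optimality}\label{sec:Main}

\begin{theorem}[Approximation scheme]\label{th:main}
There are numbers $\eps_L\le1/2$, depending only on $L$ and with $\eps_L\to0$ as $L\to\infty$, such that the following holds. For all $J$, $K$, and $r_1,\dots,r_K$, the policy $\pi$ returned by TLAR satisfies
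\[
A(\pi)\le(1+\eps_L)A^*,\qquad
V_T(\pi)\le\Big(1+\frac{4LJ}{r_1T}\Big)(1+\eps_L)A^*\quad\text{for all }T\ge1.
\]
The running time is a function of $L$ times a fixed polynomial in $J$, $K$, and the bit length of the probabilities.
\end{theorem}
\begin{proof}
\textit{Roadmap.} The full proof is in Appendix~\ref{app:main}.
\begin{compactenum}[(i)]
\item By Lemma~\ref{lem:roles}, it suffices to treat $J=O(H)$. We suppose that some sequence of such networks defeats larger and larger $L$.
\item If $J/H\to0$, rotation is asymptotically optimal. If $J$ and $H$ are bounded, the search over shortlisted ANs succeeds.
\item Otherwise $J=\Theta(H)\to\infty$. Removing the best $\eta J$ ANs, for a small constant $\eta$, leaves probabilities of order $J^{-2}$. Lemma~\ref{lem:block} or~\ref{lem:mon} reduces the problem to a horizon of order $J$ on the remaining ANs.
\item Lemma~\ref{lem:temp} gives one template that is near-optimal for infinitely many networks of the sequence, which is a contradiction.
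\end{compactenum}
\end{proof}

\begin{remark}\label{rem:eff}
The algorithm is explicit, but the proof does not bound how fast $\eps_L$ tends to zero. For each $\eps$, one value of $L$ works for all networks, and we do not compute that value. Nonconstructive proofs of polynomial-time solvability go back to Fellows and Langston~\cite{FL}, and lifting is analogous to the blow-up of a graph~\cite{Lovasz}. For practical use, rotation is the simpler policy.
\end{remark}

\begin{corollary}[Unknown probabilities]\label{cor:learn}
Fix $\eps\in(0,1)$. Suppose the clients know $J$, $K$, their own indices, and a number $n\ge1/r_1$, but not the probabilities or their order. For each $\zeta\in(0,1)$, after a number of slots polynomial in $J$, $K$, $n$, and $\ln(1/\zeta)$, and without exchanging messages, they can adopt a common policy whose AoI is at most $(1+O(\eps))A^*$ with probability at least $1-\zeta$.
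\end{corollary}
\begin{proof}
Choose $L$ with $\eps_L\le\eps$. Let $T=\lceil c_\eps Jn^3\rceil$ for a large constant $c_\eps$, and let $\delta=\eps/(JT^2)$. All clients together request each AN for $S=\lceil2\delta^{-2}\ln(2K/\zeta)\rceil$ slots. They observe the same coins, so they form the same estimate $\hat r_k$, the number of refreshes divided by $S+1$. By Hoeffding's inequality, all errors are at most $\delta$ with probability at least $1-\zeta$.

Assume this event, and mark quantities of the estimated network with hats. By Observation~\ref{obs}, $|V_T-\hat V_T|\le\eps$ for every policy. The empirically best AN has true and estimated probability at least $1/(2n)$. Use it for block repetition, with $m=1$ and bound $2n$. For large $c_\eps$, the score~\eqref{eq:block} is at most $V+\eps$ whenever $V\le13n$. Since $A^*\le n$, Lemma~\ref{lem:block} gives $\hat A^*\le\hat V_T^*+\eps\le A^*+2\eps$.

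Each client runs TLAR on $\hat r$, with the same tie-breaking, and obtains the same $\hat\pi$. By Theorem~\ref{th:main}, $V_T(\hat\pi)\le(1+\eps)^2(A^*+2\eps)+\eps\le13n$. The clients use the block repetition of the first $T$ slots of $\hat\pi$, which adds at most $\eps$. Finally, $A^*\ge1$.
\end{proof}

\section{Numerical Results}\label{sec:Num}
Table~\ref{tab} evaluates the formulas of Section~\ref{sec:Rot} and Appendix~\ref{app:rot}; no simulation is involved. The first two rows are the scenarios of~\cite{ZYC}. In the second, two clients that swap between the two best ANs in every slot have AoI $25/14$, below the oracle's value of $2$. In the third row, the oracle breaks ties in favor of AN~$1$.

\begin{table}[htbp]
\centering
\caption{Long-run average AoI}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & Myopic oracle & Rotation & Lower bound $\underline A$\\
\midrule
$J=2$, $r=(0.7,0.4,0.1)$ & $1.429$ & $1.429$ ($m=1$) & $1.366$\\
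$J=2$, $r=(0.5,0.4,0.3)$ & $2$ & $1.786$ ($m=2$) & $1.714$\\
$J=K=10$, $r_k=0.01$ & $100$ & $14.58$ ($m=10$) & $14.58$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:Con}
The requesting problem of~\cite{ZYC} can be treated without a myopic surrogate. Its optimum over all adaptive decentralized policies is explicit for identical ANs, is given within $3/2$ by a simple formula in general, and can be approached within any fixed factor above one in polynomial time.

Three questions remain open: (i) an explicit rate for $\eps_L$; (ii) the optimum for clients without distinct indices; and (iii) the gain available when the caches of one server are used to signal about another.

\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Survey} R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' arXiv:2007.08564, 2020.
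\bibitem{ZYC} Y. Zhuang, K. Yang, and X. Chen, ``Adaptive requesting in decentralized edge networks via non-stationary bandits,'' arXiv:2601.08760, 2026.
\bibitem{Bernstein} D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, ``The complexity of decentralized control of Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 27, no. 4, 2002.
\bibitem{Madani} O. Madani, S. Hanks, and A. Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artif. Intell.}, vol. 147, 2003.
\bibitem{CLY} X. Chen, K. Li, and K. Yang, ``Timely requesting for time-critical content users in decentralized F-RANs,'' arXiv:2407.02930, 2024.
\bibitem{KP} A. E. Kal{\o}r and P. Popovski, ``Minimizing the age of information from sensors with common observations,'' arXiv:1811.06453, 2018.
\bibitem{Shao} Y. Shao, Q. Cao, S. C. Liew, and H. Chen, ``Partially observable minimum-age scheduling: The greedy policy,'' arXiv:2009.13441, 2020.
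\bibitem{Jiang} Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, ``Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks,'' arXiv:1801.03975, 2018.
\bibitem{Prasad} A. Prasad, V. Jain, and S. Moharir, ``Decentralized age-of-information bandits,'' arXiv:2009.12961, 2020.
\bibitem{KSY} C. Kenyon, N. Schabanel, and N. Young, ``Polynomial-time approximation scheme for data broadcast,'' in \emph{Proc. ACM STOC}, 2000.
\bibitem{FL} M. R. Fellows and M. A. Langston, ``Nonconstructive tools for proving polynomial-time decidability,'' \emph{J. ACM}, vol. 35, no. 3, 1988.
\bibitem{Lovasz} L. Lov\'asz, \emph{Large Networks and Graph Limits}. Amer. Math. Soc., 2012.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:rot}}\label{app:rot}

\subsection{The converse}
Put $s=t-a$, and condition on the seed and all coins before slot $s$. Consider the requests that client $j$ would make in slots $s,\dots,t-1$ if every AN replied with the packet it held at the start of slot $s$. This \textit{nominal path} is now deterministic, because the client acts only on its own replies.

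Let $S_u$ be the set of ANs on this path in slots $u,\dots,t-1$, and let $E_u$ be the event that no AN of $S_u$ is refreshed in slot $u$. An AN visited in slot $v$ belongs to $S_u$ for every $u\in[s,v]$. Hence, on $E_s\cap\dots\cap E_{t-1}$, induction on $v$ shows that the client follows the nominal path and receives no timestamp $\ge s$. In that case $h_j(t)>a$.

Whatever the other clients do, the requests of slot $u$ are determined by the past, and they include at most $\min\{t-u,J\}$ members of $S_u$. So $E_u$ has probability at least $q_{\min\{t-u,J\}}$ given the past. Multiplying over $u$ proves~\eqref{eq:conv}. Summing over $a\le t$ and letting $t\to\infty$ gives $A^*\ge\underline A$.

\subsection{The age under rotation}
Under $\mathrm{Rot}_m$, each of the first $m$ ANs is requested in every slot. Extend the schedule periodically to negative times, and let $t-1-d_k$ be the last slot before $t$ in which client $j$ visits AN $k$. Then $(d_1,\dots,d_m)$ is a permutation of $(0,\dots,m-1)$. For $a\le t$, convexity of the exponential gives
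\begin{equation}\label{eq:tail}
\Pr(h_j(t)>a)=\exp\Big(-\sum_{k\le m}\lambda_k(a-d_k)^+\Big)
\le\sum_{k\le m}\frac{\lambda_k}{\Lambda(m)}\,q_m^{(a-d_k)^+}.
\end{equation}
Summing over $a$ yields $\E[h_j(t)]\le1/(1-q_m)+\sum_k\lambda_kd_k/\Lambda(m)$. Each $d_k$ averages $(m-1)/2$ over $m$ consecutive slots. So the mean age over any $m$ consecutive slots is at most $H_m$.

If $r_1=\dots=r_N$ and $m=N$, then $\sum_{d<N}(a-d)^+=\sum_{i\le a}\min\{i,N\}$. The equality in~\eqref{eq:tail} then matches~\eqref{eq:conv}, and summation gives~\eqref{eq:exact}.

\subsection{Comparing the bounds}
Let $x_i=H-(i-1)/2$ and $Y_i=\sum_{a\ge0}\prod_{l=i}^{i+a-1}q_{\min\{l,J\}}$. We show $Y_i\ge(2x_i+1)/3$ by downward induction on $i$. If $x_i\le1$, this holds because $Y_i\ge1$. If $x_i>1$, the definition of $H$ gives $q_{\min\{i,J\}}\ge1-1/x_i$, so
\[
Y_i=1+q_{\min\{i,J\}}Y_{i+1}\ge1+\Big(1-\frac1{x_i}\Big)\frac{2x_i}3=\frac{2x_i+1}3 .
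\]
The case $i=1$ is $\underline A\ge(2H+1)/3$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:block} and~\ref{lem:mon}}\label{app:restart}

\subsection{The lower bounds}
Fix a policy $\pi$ and a slot $s$. Its continuation from slot $s$ is itself a policy: take the old seed and all coins before $s$ as the new seed, and interpret a reply $-1$ as the packet that the AN held at the start of slot $s$. The true age at time $s+t$ is at least the age of this policy at time $t$. Thus $\sum_{t<T}\bar h^\pi(s+t)\ge TV_T^*$ for every $s$, which proves Lemma~\ref{lem:block}(i).

For Lemma~\ref{lem:mon}(i), let $D$ be the minimum of the weighted sum over residual policies. For $s\ge1$, let $E_{s,t}$ be the event that some beacon coin equals $1$ in slot $s-1$ and none does in slots $s,\dots,s+t-1$. Coins count here whether or not they are requested, so $\Pr(E_{s,t})=\rho(1-\rho)^t$.

Define a residual policy $\pi_s$ as the continuation above, with two changes. Its seed is conditioned on some beacon coin being $1$ in slot $s-1$. A request to a beacon is replaced by idling, and the client uses as the reply the packet that the beacon held at the start of slot $s$. Conditioned on $E_{s,t}$, the true run in slots $s,\dots,s+t-1$ is a run of $\pi_s$. For fixed $s+t$, these events are disjoint. Hence, for every $S$,
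\[
\sum_{v<S+T}\bar h^\pi(v)\ge\sum_{s=1}^S\sum_{t<T}\rho(1-\rho)^t\,\bar h^{\pi_s}(t)\ge SD .
\]
Letting $S\to\infty$ gives $A(\pi)\ge D$.

\subsection{Proof of Lemma~\ref{lem:block}(ii)}
Fix a client and a segment, either of $\pi$ or of rotation. Let $X+1$ be the client's true age at the start, and let $h'(t)$ be its age in the restarted run. The true age $t$ slots later is $h'(t)+X\mathbf 1\{h'(t)=t+1\}$, and $X$ is independent of $h'$.

In a rotation segment, \eqref{eq:tail} gives $\Pr(h'(t)>a)\le q^{(a-m+1)^+}$, where $q$ is the product of $1-r_k$ over the ANs used. Since $1/(1-q)+(m-1)/2\le n$,
\[
\E[h'(t)]\le2n,\qquad\sum_t\Pr(h'(t)=t+1)\le2n,\qquad\Pr(h'(B)=B+1)\le e^{2-Q}.
\]
If $\E[X]\le3n$ at the start of one $\pi$-segment, then at the start of the next it is at most $2n+e^{2-Q}(3n+T)\le3n$. Here we used $T<(Q+1)^2n$ and $Q\ge10$. So $\E[X]\le3n$ at the start of every $\pi$-segment.

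In a $\pi$-segment, put $c=\sum_{t<T}\E[h'(t)]$. Let $Z$ be either $h'(T)-1$ or the number of $t<T$ with $h'(t)=t+1$. Ages grow by at most one per slot, so in both cases $\sum_{t<T}h'(t)\ge Z^2/2$, and thus $\E[Z]\le\sqrt{2c}$. The client's expected total age over one period is therefore at most
\[
c+3n\sqrt{2c}+2nB+2n\big(3n+\sqrt{2c}\big).
\]
Average over the clients using concavity of the square root, and divide by $T\ge Q^2n$. Since $B\le(Q+1)n$, the result is at most
\[
V+5\sqrt{2Vn}/Q+(2Q+8)n/Q^2\le V+7(V+n)/Q .
\]

\subsection{Proof of Lemma~\ref{lem:mon}(ii)}
In each round, each beacon is requested in exactly $\ell+1$ slots, and everyone reads it in the last of these. So rounds trigger a restart independently, with probability $p=1-(1-\rho)^{\ell+1}$, and independently of the residual coins.

Give a round \textit{index} $u$ if $u$ rounds have been completed since $\pi$ was last started. Round $v\ge0$ has index $u<v$ with probability $p(1-p)^u$, and index $v$ with probability $(1-p)^v$. Among the first $R$ rounds, the expected number with index $u$ is thus at most $(R+1/p)\,p(1-p)^u$.

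Consider a round of index $u$, and let $h$ be a client's age at time $u\ell$ in the current run of $\pi$. The client holds a packet from one of the last $\lceil h/\ell\rceil$ rounds. This is also true when $h=u\ell+1$, because of the beacon packet that caused the restart, or the initial packet. Its true age throughout the round is therefore at most $(\ell+b)(h/\ell+2)$.

For $u\ge1$ and $(u-1)\ell\le t<u\ell$, we have $\bar h^\pi(u\ell)\le\ell+\bar h^\pi(t)$ and $p(1-p)^u\le(\ell+1)\rho(1-\rho)^t$. Also $\bar h^\pi(0)\le\ell$. Averaging over $t$ and summing over $u$ gives
\[
\sum_{u\ge0}p(1-p)^u\,\bar h^\pi(u\ell)\le\ell+\Big(1+\frac1\ell\Big)\sum_{t\ge0}\rho(1-\rho)^t\,\bar h^\pi(t).
\]
Hence the total mean age in the first $R$ rounds is at most $(\ell+b)(R+1/p)$ times~\eqref{eq:mon}. Take $R=\lceil T/(\ell+b)\rceil$ and use $p\ge r_1$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
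Let the coarse coin of $(k,\tau)$ be the maximum of the coins of $G_k$ in frame $\tau$. These coins are independent, with probabilities $\tilde r_k\le M^2r_1$. Run $\pi_0$ on them. This \textit{coarse run} is defined on the same probability space as the real run.

Call a team \textit{spoiled} in frame $\tau$ if, at some earlier step of the coarse run, it requested an AN whose coarse coin at that step was $1$. By Observation~\ref{obs}, this has probability at most $\xi$. Call a real cell $(l,t)$ \textit{planned} if $l\in G_k$ for some $k$ requested at coarse step $\lfloor t/M\rfloor$. A \textit{fault} is a cell with coin $1$ that is planned but not requested, or requested but not planned.

Suppose there is no fault before frame $\tau$. We claim that every member of a team unspoiled in frame $\tau$ has reported exactly its team's coarse history. The refreshes so far are exactly the planned cells with coin $1$. So at each frame boundary, the newest timestamp in $G_k$ lies in the frame given by the coarse timestamp of $k$. Now argue by induction over the frames $\tau'<\tau$. The member visits the correct group in frame $\tau'$, and no coin of this group equals $1$ during that frame. The caches of the group thus stay fixed while the member reads all of them, and its report is correct.

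In particular, an unspoiled team requests exactly its group in every slot. Up to and including the slot of the first fault, the planned and requested sets of a slot therefore differ in at most $2M$ cells per spoiled team. Both sets are determined by earlier coins. By Observation~\ref{obs},
\[
\Pr(\text{some fault})\le MT_0\cdot2M\cdot J_0\xi\cdot r_1=2J_0\xi^2 .
\]
Let $t<MT_0$ lie in frame $\tau$. If there has been no fault, a member of an unspoiled team with coarse age $h$ at step $\tau$ holds a timestamp of at least $M(\tau-h)$. Its real age is then at most $M(h+1)$. In all other cases, and for the fewer than $J_0$ idle clients, the age is at most $MT_0$. Taking expectations gives~\eqref{eq:U}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:roles}}\label{app:roles}

\subsection{A bound on the probabilities}
We first show that in every network
\begin{equation}\label{eq:Lam}
H\ge3\quad\Longrightarrow\quad\Lambda(m)\le2/H\ \text{ for }m=\min\{J,\lfloor H-1\rfloor\}.
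\end{equation}
Indeed, $H\le H_m\le1+1/\Lambda(m)+(m-1)/2\le1/\Lambda(m)+H/2$. Note that $\lfloor H-1\rfloor\ge H/3$. If $J\ge H$, it follows that $r_k\le9/H^2$ for all $k\ge H$. This last bound is trivial when $H<3$.

\subsection{Comparison with a single client}
In the \textit{solo problem} with probabilities $r^+$, there is one client, and each AN is refreshed whenever its coin $\gamma^+_k(t)$ equals $1$, requested or not. We claim that if $r^+_k\ge r_k$ for all $k$, the optimal $T$-slot average age of the solo problem is at most $V_T^*$. The claim needs proof because, in the real network, other clients can signal.

Obtain the real coins by thinning $\gamma^+$ with independent marks. Condition on the marks and the seed, and fix a client $j$. Let $v_k(t)$ be the last slot before $t$ in which it requested AN $k$. Let $\tau(t)$ be the largest $u$ such that $\gamma^+_k(u)=1$ and $u\le v_k(t)$ for some $k$. Both are $-1$ if undefined. Every timestamp the client has received is at most $\tau(t)$, so $h_j(t)\ge t-\tau(t)$.

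Let $\cG_t$ record $\tau=\tau(t)$ and all coins $\gamma^+$ in slots up to $\tau$. These coins determine the entire real run through slot $\tau$. Every later reply to client $j$ before slot $t$ is the packet that the AN held at the end of slot $\tau$. So $\cG_t$ determines the client's requests through slot $t$. It also determines the earlier values of $\tau(\cdot)$, and hence $(\cG_t)$ is a filtration.

An atom of $\cG_t$ is exactly the event that the recorded coins have their recorded values and that $\gamma_k^+(u)=0$ for all $k$ and $\tau<u\le v_k(t)$. These conditions are necessary by the definition of $\tau(t)$. They are sufficient because, by induction over slots, they force the same replies and requests. Thus, given $\cG_t$, the coins $\gamma_k^+(u)$ with $u>\max\{\tau,v_k(t)\}$ keep their prior law.

Consequently $(\tau,v_1,v_2,\dots)$ is a controlled Markov chain. A request to $k$ in slot $t$ moves $\tau$ to the last success among independent $\mathrm{Bernoulli}(r_k^+)$ coins in the slots $(\max\{\tau,v_k\},t]$, if there is one, and sets $v_k=t$. The solo client controls the same chain, observes its state, and has age $t-\tau(t)$. (A similar sufficient statistic for one monitor appears in~\cite{KP}.) By backward induction, a rule that depends only on the time and this state is optimal among all $(\cG_t)$-adapted controls. This proves the claim.

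\subsection{Reducing the numbers of ANs and roles}
Assume $J\ge H$. Fix an integer $Q\ge10$, and put $T=\lceil Q^2H\rceil\le2Q^2H$ and $I=72Q^7$. By telescoping, some $i\in[I]$ satisfies
\[
r_{iT+1}-r_{(i+1)T+1}\le r_{T+1}/I\le9/(IH^2).
\]
Let $r^+_k=r_k$ for $k\le iT$, and $r^+_k=r_{iT+1}$ for $iT<k\le\max\{K,(i+1)T\}$. Take an optimal solo policy for $r^+$. The ANs beyond $iT$ are identical, and at most $T$ of them are requested in any run. Relabeling them in order of first request, we may assume that the policy uses only the first $(i+1)T$ ANs. Replacing $r^+$ by $r$ affects only $T^2$ relevant coins, so it raises the average age by at most $T^3\cdot9/(IH^2)\le H/Q$.

Now take $J'=\lceil Q(I+1)T^2/H\rceil$ clients in the real network. Let $(i+1)T$ of them each request a different one of these ANs in every slot. All other clients then face the solo problem for $r$, and they use the policy just constructed. The stationary clients add at most $(I+1)T^2/J'\le H/Q$ to the average. By the claim and Lemma~\ref{lem:block}(i), the resulting policy has $V_T\le A^*+2H/Q$.

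We have $2H\le J'\le C_1H$, where $C_1$ depends only on $Q$. Put $C=C_1/\eps$. If $J>CH$, then $J'\le\eps J$. The value of $H$ is the same for $J'$ clients, since the minimizing $m$ is below $2H$. By Lemma~\ref{lem:block}(ii) and $H\le\frac32A^*$, the optimal AoI with $J'$ clients is at most $(1+O(1/Q))A^*$, with an absolute constant. It remains to choose $Q$ large. \hfill$\square$

\section{Proof of Lemma~\ref{lem:temp}}\label{app:temp}
We will take an optimal policy for one network of the sequence and use it as a template for much later ones.

\subsection{A limiting profile}
The functions $f_i(x)=J_i^2\lambda^{(i)}_{\lceil xJ_i\rceil}$, $x>0$, are nonincreasing with values in $[0,\mu]$. The numbers $w_i=\min_\pi W_i(\bar h^\pi)$ lie in $[0,\theta^2]$. Helly's selection theorem states that a uniformly bounded sequence of monotone functions has a pointwise convergent subsequence. So we may assume $f_i\to f$ pointwise and $w_i\to w$.

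Let $\Delta_i$ be the supremum of $\int_E(f_i-f)^+$ over sets $E\subset(0,\infty)$ of measure at most $1$. For every $X>0$,
\[
\Delta_i\le\int_0^X|f_i-f|+\big(f_i(X)-f(\infty)\big)^+ .
\]
Letting $i\to\infty$ and then $X\to\infty$ shows that $\Delta_i\to0$.

\subsection{The template}
Fix an index $o$, to be chosen large. Let $J_0$ and $K_0$ be the numbers of clients and ANs of $\cN_o$, and let $\pi_0$ be a deterministic policy attaining $w_o$. Put
\[
\nu_k=\frac1{J_0}\int_{(k-1)/J_0}^{k/J_0}f .
\]
The same expression with $f_o$ in place of $f$ equals $\lambda_k^{(o)}$. Hence $\sum_{k\in S}(\lambda^{(o)}_k-\nu_k)^+\le\Delta_o/J_0$ whenever $|S|\le J_0$. Choose rationals $z_k\ge0$ with
\[
0\le1-\exp\big(-\min\{\lambda_k^{(o)},\nu_k\}\big)-z_k\le J_0^{-3}.
\]
Let $y(\tau)$ be the mean age under $\pi_0$ when the probabilities are $z_k$. By Observation~\ref{obs},
\begin{equation}\label{eq:wy}
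W_o(y)\le w_o+\theta^3(\Delta_o+1/J_0).
\end{equation}

\subsection{Lifting to later networks}
Keep $o$ fixed and let $i\to\infty$. Then $M/J_i\to1/J_0$, and by bounded convergence, for each $k\in[K_0]$,
\[
M\sum_{l=(k-1)M+1}^{kM}\lambda_l^{(i)}=\frac M{J_i}\int_{(k-1)M/J_i}^{kM/J_i}f_i\longrightarrow\nu_k\ge-\ln(1-z_k).
\]
Each term $M\lambda_l^{(i)}$ is at most $\mu M/J_i^2\to0$. The choice of $G_k$ as a longest initial segment therefore gives $\tilde r_k\to z_k$, and so $\tilde h(\tau)\to y(\tau)$.

In~\eqref{eq:U}, we have $\xi\le\theta\mu/J_0$ and $J_0/J_i\to0$. There are fewer than $\theta J_0$ slots between $MT_0$ and $\theta J_i$, and they contribute $o(1)$ to $W_i$. In frame $\tau$, the weight is at most $e^{-\alpha\tau M/J_i}\to e^{-\alpha\tau/J_0}$. Therefore
\[
\limsup_{i\to\infty}W_i(U_i)\le W_o(y)+\frac{\theta+\theta^3\mu+2\theta^4\mu^2}{J_0}.
\]
By~\eqref{eq:wy}, the right side is below $w+\delta/2$ if $o$ is large enough. Since $w_i\to w$, the lemma follows. \hfill$\square$

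\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Scores and running time}
Every listed policy has $V_T$ at most $1+4LJ/(r_1T)$ times its score. For rotation and block repetition, this follows from Appendix~\ref{app:rot} and Lemmas~\ref{lem:block} and~\ref{lem:lift}, because the period is at most $2LJ$. For monitoring, it follows from Lemmas~\ref{lem:mon} and~\ref{lem:lift}, because $\ell+b\le2J$.

There are at most $J^3$ triples $(J',b,\ell)$. The shortlist has at most $L^2$ ANs. So the numbers of templates, of shortlisted policies, and of coin arrays needed to evaluate each of them exactly depend only on $L$. The groups and scores require polynomially many operations on rationals of polynomial length, up to factors depending on $L$; the tail of the series in~\eqref{eq:mon} has a closed form. This proves the running time bound.

Define $1+\eps_L$ as the supremum, over all networks, of the least score divided by $A^*$. By~\eqref{eq:sandwich}, $\eps_L\le1/2$. It remains to show that $\eps_L\to0$.

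\subsection{Contradiction setup}
Fix $\eps\in(0,1)$, and take $C$ from Lemma~\ref{lem:roles}. We show that, for all large $L$, every network with $J\le CH$ has a candidate with $J'=J$ and score at most $(1+\eps)A^*$. Lemma~\ref{lem:roles} and the copying of roles then give $1+\eps_L\le(1+\eps)^3$, as required.

Suppose this fails. Then there are $L_i\to\infty$ and networks $\cN_i$ with $J\le CH$ in which all such scores, for parameter $L_i$, exceed $(1+\eps)A^*$. We suppress the index $i$ and pass to subsequences freely. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:scale}
H\le\tfrac32A^*,\qquad J\le\tfrac32CA^*.
\end{equation}

\subsection{Few clients}
We have $H\le1/(1-q_J)+J/2\le A^*+J/2$. If $J/H\to0$ along a subsequence, the score $H$ of rotation is $(1+o(1))A^*$, a contradiction. So we may assume $J\ge cH$ for a constant $c>0$.

Suppose $J$ is bounded. Then so is $H$. Fix $T$ so large that~\eqref{eq:block}, with $V=A^*$, is at most $(1+\eps/2)A^*$ in all the networks. The trees of a deterministic policy attaining $V_T^*\le A^*$ mention at most $JT(T+1)^T$ ANs. Once $L$ exceeds this number, those ANs can be replaced injectively by shortlisted ANs whose probabilities differ by at most $1/L$. By Observation~\ref{obs}, this raises $V_T$ by at most $JT^2/L\to0$. The resulting policy is listed for large $L$, again a contradiction.

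\subsection{Many clients: passing to the residual network}
We may now assume $cH\le J\le CH$ and $J\to\infty$. Since $\Lambda(m)/m$ is nonincreasing, \eqref{eq:Lam} gives $J\Lambda(J)\le6C^2$. By a diagonal argument, we may assume that
\[
F(x)=\lim J\Lambda(\lceil xJ\rceil)
\]
exists for every rational $x\in(0,1]$. The function $F$ is nondecreasing. Let $\varphi=\lim_{x\downarrow0}F(x)$ and $d(\eta)=F(3\eta)-\varphi$, so that $d(\eta)\to0$ as $\eta\downarrow0$.

Fix an integer $\theta\ge1$ and a rational $\eta\in(0,1/4)$, both to be chosen below. Put
\[
b=\lceil\eta J\rceil,\qquad J^-=J-b,\qquad T=\theta J^-,\qquad
\omega(t)=\begin{cases}1/T,&\varphi=0,\\ \rho(1-\rho)^t,&\varphi>0.\end{cases}
\]
In both cases $\sum_{t<T}\omega(t)\le1$. Call $\sum_{t<T}\omega(t)\bar h^\pi(t)$ the \textit{cost} of $\pi$. We proceed in three steps.

\textit{Removing the beacons.} If $\varphi>0$, Lemma~\ref{lem:mon}(i) gives a residual policy for $J$ clients with cost at most $A^*$. If $\varphi=0$, take a policy attaining $V_T^*$ and set the first $b$ probabilities to zero. By Lemma~\ref{lem:block}(i) and Observation~\ref{obs}, this gives a residual policy with cost at most $A^*+T^2\Lambda(b)$.

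\textit{Removing $b$ clients.} Delete the $b$ clients with the largest individual costs. In the original run, their requests in one slot have total probability at most $\Lambda(2b)-\Lambda(b)$. If none of those coins equals $1$, the deletion does not affect the other clients. So the cost rises by at most $T^2(\Lambda(2b)-\Lambda(b))$. In either case, the residual network with $J^-$ clients has optimal cost at most $A^*+(\theta^2d(\eta)+o(1))J$.

\textit{Passing to a template.} In these residual networks, the largest rate is $\lambda_{b+1}\le\Lambda(J)/b\le6C^2/(\eta J^2)$. Hence Lemma~\ref{lem:temp} applies. Since $J\rho\to F(\eta)$, we have, uniformly in $t<T$,
\[
\omega(t)=(\kappa+o(1))\,e^{-\alpha t/J^-}/J^- .
\]
Here $(\kappa,\alpha)=(1/\theta,0)$ if $\varphi=0$, and $\kappa=\alpha=(1-\eta)F(\eta)$ if $\varphi>0$. Apply the lemma with $\delta=\eta/\kappa$. We obtain one template such that, along a subsequence,
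\begin{equation}\label{eq:key}
\sum_{t<T}\omega(t)U(t)\le A^*+\big(\eta+\theta^2d(\eta)+o(1)\big)J .
\end{equation}
This template is fixed, so its size is at most $L_i$ for all large $i$.

\subsection{The case $\varphi=0$}
Use block repetition. By~\eqref{eq:key} and the definition of $\bar U$, it is scored with
\[
V\le A^*+\big(\eta+\theta^2d(\eta)+\eta\theta+o(1)\big)J .
\]
Since $J^-\ge J/2$ for large $i$, we also have $Q\ge\lfloor\sqrt{c\theta/2}\rfloor$. Choose first $\theta$ large and then $\eta$ small. By~\eqref{eq:scale}, the score~\eqref{eq:block} is eventually below $(1+\eps)A^*$, a contradiction.

\subsection{The case $\varphi>0$}
Use monitoring with $\ell=\lceil\sqrt\eta J\rceil$. The series in~\eqref{eq:mon} exceeds the left side of~\eqref{eq:key} by
\[
(1-\rho)^T\Big(T+\frac1\rho\Big)+\frac b{J\rho}
\le\Big(e^{-\theta\varphi/2}\Big(\theta+\frac1\varphi\Big)+\frac\eta\varphi+o(1)\Big)J,
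\]
where we used $J\rho\to F(\eta)\ge\varphi$. The score is therefore at most
\[
(1+\sqrt\eta)^2\Big[A^*+\Big(\eta+\theta^2d(\eta)+\frac\eta\varphi+e^{-\theta\varphi/2}\Big(\theta+\frac1\varphi\Big)\Big)J\Big]+6\sqrt\eta\,J+o(J).
\]
Again choose first $\theta$ large and then $\eta$ small. By~\eqref{eq:scale}, the score is eventually below $(1+\eps)A^*$. This contradiction completes the proof. \hfill$\square$

\end{document}
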